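\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\artanh}{artanh}

\title{Adversarial Task Allocation under Integrity Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giving a task to a team of workers is the usual protection against both honest mistakes and attacks.
If attacked workers fall silent, the requester can take a vote among the rest.
If they lie, the requester must also decide whom to believe, and an attacker who has seen the assignment can control most of some teams.

We study such attacks on an \emph{arbitrary} assignment of binary tasks.
Honest workers err independently, with proficiencies bounded away from $1/2$ and $1$.
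The attacker sees the assignment and the true labels, but not the honest reports.
We show that the loss caused by $\tau$ lying workers is governed by two quantities: the loss caused by $\tau$ silent workers, and the largest utility of tasks handled entirely by some $2\tau$ workers.
Our main result is a randomized polynomial-time rule that knows neither $\tau$ nor the proficiencies and attains the minimax loss of every assignment, up to a constant factor and an additive term.
For $m$ homogeneous tasks, $n$ workers and teams of size at most $r$, that term is $O(r(n/m)^{1/31})$.
We then find the optimal error exponents of deterministic and randomized allocation in a large crowd with finitely many proficiency classes, many tasks per worker, and fewer than half of the workers attacked.
\end{abstract}

\section{Introduction}

A requester who distributes tasks among people or machines must allow for the possibility that some of them will be compromised after the tasks are handed out.
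Hajaj and Vorobeychik~\cite{HV17} model this as a Stackelberg game, which they call adversarial task allocation.
They treat \emph{denial of service}, which silences a worker, and an \emph{integrity attack}, which falsifies the worker's labels, as interchangeable.
With one worker per task this is justified, since the task is lost either way.
They also show that it can be better to give a valuable task to several workers, and they leave open how disagreement among those workers should be resolved.

With several workers per task the two attacks are no longer the same.
Liars can behave well on most tasks and strike only where they dominate a team.
Moreover, two workers may share just one task, so their rate of agreement cannot be estimated.
We ask how much a given assignment must lose to such an attack, whether that loss can be attained efficiently, and which assignment is best.
Throughout, tasks are binary, honest workers err independently with proficiencies bounded away from $1/2$ and $1$, and the attacker does not see the honest reports.

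We first suppose that proficiencies are known.
Let $D_\tau$ be the worst loss from silencing $\tau$ workers, and let $M_{2\tau}$ be the largest utility of tasks whose teams all lie within one set of $2\tau$ workers.
We show that the minimax loss is at least $\max\{D_\tau,M_{2\tau}/2\}$ and at most $D_\tau+M_{2\tau}$ plus a sampling error.
The rule behind the upper bound enumerates the possible sets of attacked workers, so its running time is exponential in $\tau$.

Our main result removes both the enumeration and the need to know the proficiencies.
Suppose there are $n$ workers, teams have at most $r$ members, and the task utilities $u_t$ sum to one.
We give a randomized polynomial-time rule whose loss, for every assignment and every $\tau$ at once, is at most
\[
C\,D_\tau+M_{2\tau}+C\,r\Big(n\sum_t u_t^2\Big)^{1/31}.
\]
Here $C$ depends only on the bounds on the proficiencies.
Apart from the last term, this is within a constant factor of what any rule can achieve, even one with unlimited time that knows the proficiencies.
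For homogeneous tasks and bounded teams, the last term is small once the number of tasks is a large constant multiple of $n$.
The assignment need not be random or connected, and teams need not have honest majorities.

Finally, we optimize the assignment for a large crowd with finitely many proficiency classes, a fraction $\alpha<1/2$ attacked, and utility spread over many tasks per worker.
We find the exact exponential rate at which the loss falls as the budget per task grows.
For workers of equal proficiency $p$, deterministic and randomized allocation have the same rate exactly when $\alpha\le\rho/(1+\rho)$, where $\rho=2\sqrt{p(1-p)}$.

\paragraph{Related Work}

One line of work concerns the allocation itself.
A sequel to~\cite{HV17} allows several attacked workers and adds redundancy through a greedy heuristic~\cite{HV18}.
Without an attacker our model is the one-coin model of Dawid and Skene~\cite{DS79}, for which order-optimal budgets~\cite{KOS14} and the exact error exponent~\cite{GLZ16} are known.

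A second line concerns estimation when some workers are adversarial.
Early results use complete or random assignments~\cite{GKM11,SVC16}.
Kleindessner and Awasthi~\cite{KA18} estimate error rates with almost half of the workers colluding, given a dense assignment.
Ma and Olshevsky~\cite{MO20} allow general graphs.
They recover proficiencies from pairwise correlations when each neighborhood has boundedly many adversaries and the graph satisfies a corresponding robust connectivity condition.
Jagabathula et al.~\cite{JSV17} bound the worst-case damage on a given assignment, chiefly for honest workers who never err.
For such workers, the fact that liars can frame an equal number of honest workers also appears in distributed training~\cite{KR22}.
We know of no earlier guarantee that matches the minimax loss of an arbitrary assignment of noisy workers in the sense above.

Our techniques draw on several sources.
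The forecaster of Section~\ref{sec:forecast} is Christiano's~\cite{C14}, which builds on Hazan et al.~\cite{HKS12} and which he applied to reputation systems~\cite{C16}.
We also adapt the unbiased loss estimate for noisy labels~\cite{NDRT13}, the identification of proficiencies from triples~\cite{BC17}, and the elimination of disputing pairs in secure computation~\cite{HMP00}.
The new step uses the forecaster to split each team into groups, so that the honest members usually share a group and that group's vote is accurate even if it includes liars.

\section{Model}

A defender has a set $W$ of $n$ workers and $m$ tasks.
Task $t$ has a true label $\iota_t\in\{-1,1\}$ and a utility $u_t>0$, with $\sum_tu_t=1$.
We write $u(F)$ for the utility of a set $F$ of tasks and $\|u\|$ for the Euclidean norm, so $\|u\|^2=1/m$ for homogeneous tasks.
An \emph{assignment} gives each task a team $S_t\subseteq W$ of size at most $r$, where $r\ge1$, and uses a budget of $\sum_t|S_t|$.

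An honest worker $w$ reports $y_{tw}=\iota_t$ with probability $p_w$ and $-\iota_t$ otherwise, independently across tasks and workers.
We call $\mu_w=2p_w-1$ the worker's \emph{bias} and assume
\[
\gamma\le\mu_w\le1-\gamma
\]
for a known rational constant $\gamma\in(0,1/2)$.
Constants written as $C$ or hidden in $O(\cdot)$ depend only on $\gamma$.

An \emph{attack} specifies a set $A$ of at most $\tau$ workers, where $1\le\tau\le n$, together with their reports and the true labels.
The attacker knows the proficiencies and the defender's aggregation rule, but not the honest workers' errors or the rule's coins.
Against a \emph{deterministic} strategy the attacker also knows the assignment.
Against a \emph{randomized} strategy it chooses $A$ and the true labels knowing only the policy, and it learns which tasks were given to $A$ before choosing the reports.
A random attack is a mixture of fixed ones, so our upper bounds consider a fixed attack.

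The \emph{loss} is the expected utility of the tasks that receive a wrong final label.
For a given assignment, $\OPT_\tau$ denotes the smallest worst-case loss of any rule, including rules that know $\tau$ and the proficiencies.

The \emph{weighted majority} of a set $S$ is the sign of $Z_S=\sum_{w\in S}\artanh(\mu_w)\,y_w$, with a fair coin for ties.
For honest workers and a uniformly random label it minimizes the probability of error~\cite{NP82}.
We denote that probability by $b(S)$; it is the same for both labels, and $b(\emptyset)=1/2$.
Define
\[
D(A)=\sum_tu_t\,b(S_t\setminus A),\qquad
D_\tau=\max_{|A|\le\tau}D(A),\qquad
M_k=\max_{|K|\le k}\ \sum_{t:\,S_t\subseteq K}u_t .
\]
Thus $D(A)$ is the loss when the workers in $A$ are silenced.\footnote{In~\cite{HV17} an unanswered task is worth nothing, whereas we allow a guess. This changes $D(A)$ by a factor of at most two.}

We need three facts about $b$.
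Put $\rho_w=\sqrt{1-\mu_w^2}$, $\rho(S)=\prod_{w\in S}\rho_w$, and $\kappa=\artanh(1-\gamma)$.

\begin{prop}\label{prop:b}
Suppose all biases lie in $[\gamma,1-\gamma]$.
\begin{enumerate}
\item[(a)] $\frac12e^{-\kappa\sqrt{|S|}}\rho(S)\le b(S)\le\frac12\rho(S)$.
\item[(b)] If $H\subseteq P$, then $(1+|P\setminus H|)\,b(P)\le C\,b(H)$.
\item[(c)] Changing each bias by at most $x$ changes $b(S)$ by at most $|S|x$.
\end{enumerate}
\end{prop}
\begin{proof}
Given the label $\iota$, the reports $y$ have probability $2^{-|S|}\rho(S)e^{\iota Z_S}$.
Hence $b(S)=\frac12\rho(S)\,\E e^{-|Z_S|}$, where throughout this proof the signs $y_w$ are uniform and independent.
Part (a) follows from Jensen's inequality and $\E|Z_S|\le\kappa\sqrt{|S|}$.

For (b), we claim that $Z_H$ lies in any given interval $[x,x+1]$ with probability at most $\Pr(|Z_H|\le2\kappa+1)$.
This is clear if the interval contains $0$, so by symmetry let $x>0$.
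Given signs with $Z_H\in[x,x+1]$, flip the shortest prefix whose partial sum reaches $x/2$.
The new total lies in $[-2\kappa,1]$.
The map is injective, because the flipped prefix is the shortest one whose sum is at most $-x/2$.
This proves the claim.
Summing over unit intervals gives, for every real $z$,
\[
\E e^{-|Z_H+z|}\le4\Pr(|Z_H|\le2\kappa+1)\le4e^{2\kappa+1}\,\E e^{-|Z_H|}.
\]
Averaging over $z=Z_{P\setminus H}$ yields $b(P)\le4e^{2\kappa+1}(1-\gamma^2)^{|P\setminus H|/2}\,b(H)$, which implies (b).

For (c), the law of the reports changes by at most $|S|x$ in total variation, and so does the error of every rule.
\end{proof}

\section{Known proficiencies}

We start with the case in which the defender knows $\tau$ and the proficiencies, and we set running time aside.
The basic observation is that one honest worker suffices to estimate the error of any rule, however the others behave.

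Fix a task with true label $\iota$ and reports $y$.
Let $\varphi(\theta,y)\in[0,1]$ be a function of a candidate label $\theta$ and the reports.
Given a worker $i$ and a presumed bias $d_i\in[\gamma,1-\gamma]$, let $R_i\varphi(\theta,y)$ be the mean of $\varphi$ when $y_i$ is replaced by a fresh sign with mean $\theta d_i$.
Define
\[
V_i\varphi(y)=\sum_{\theta=\pm1}\frac{1+\theta y_i/d_i}{2}\,R_i\varphi(\theta,y).
\]
This quantity depends only on the reports, and $|V_i\varphi|\le1/\gamma$.

\begin{prop}\label{prop:view}
If $i$ is honest, then $|\E V_i\varphi(y)-\E\varphi(\iota,y)|\le|d_i-\mu_i|/\gamma$.
\end{prop}
\begin{proof}
The report $y_i$ has mean $\iota\mu_i$ and is independent of the other reports, while $R_i\varphi$ does not depend on $y_i$.
Averaging over $y_i$ turns the weight of $\theta=\iota$ into $1-x$ and the other weight into $x$, where $x=(1-\mu_i/d_i)/2$.
So $\E V_i\varphi$ is within $|d_i-\mu_i|/(2\gamma)$ of $\E R_i\varphi(\iota,y)$.
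The latter is within $|d_i-\mu_i|/2$ of $\E\varphi(\iota,y)$, since this is the total variation distance between $y_i$ and its replacement.
\end{proof}

We also use a standard consequence of Hoeffding's inequality.
If each of $N\ge2$ sums has the form $\sum_tu_tY_t$, with independent terms satisfying $|Y_t|\le c$, then the largest deviation of any of these sums from its mean has expectation $O(c\|u\|\sqrt{\ln N})$.

\subsection{Deterministic strategy}

\begin{prop}\label{prop:known}
For every assignment,
\[
\max\{D_\tau,\ M_{2\tau}/2\}\le\OPT_\tau\le D_\tau+M_{2\tau}+O\big(\|u\|\sqrt{\tau\ln(en/\tau)}\big).
\]
\end{prop}
\begin{proof}
If the true labels are uniform and independent and the workers in $A$ always report $+1$, every rule loses at least $D(A)$.

Next, split a set $K$ of at most $2\tau$ workers into parts $A$ and $A'$ of size at most $\tau$.
Let $\iota$ and $\iota'$ be labelings that differ exactly on the tasks with $S_t\subseteq K$.
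In one attack the truth is $\iota$, and $A$ imitates honest workers for $\iota'$.
In another the truth is $\iota'$, and $A'$ imitates honest workers for $\iota$.
The reports have the same law in both attacks.
In one of them, therefore, the rule loses at least half the utility of these tasks.

For the upper bound, take $d_i=\mu_i$ and let $A',A''$ range over sets of at most $\tau$ workers.
Let $\varphi_t^{A'}(\theta,y)$ be the probability that the weighted majority of $S_t\setminus A'$ differs from $\theta$.
Put
\[
\mathrm{est}(A',A'')=\sum_{t:\,S_t\not\subseteq A'\cup A''}u_t\,V_{i(t)}\varphi_t^{A'}(y_t),
\]
where $i(t)$ is the first member of $S_t\setminus(A'\cup A'')$.
The rule chooses $\hat A$ to minimize $\max_{A''}\mathrm{est}(\hat A,A'')$ and takes weighted majorities outside $\hat A$.

Let $A$ be the attacked set, and let $\mathrm{err}(A')$ be the sum of $u_t\varphi_t^{A'}(\iota_t,y_t)$ over the tasks with $S_t\not\subseteq A\cup A'$.
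By Proposition~\ref{prop:view}, $\mathrm{est}(A',A)$ and $\mathrm{err}(A')$ have the same mean, and $\mathrm{est}(A,A'')$ has mean at most $D(A)$.
Let $\Delta$ be the largest deviation from the mean among these at most $3(en/\tau)^\tau$ sums.
Then
\[
\mathrm{err}(\hat A)\le\mathrm{est}(\hat A,A)+2\Delta\le\max_{A''}\mathrm{est}(A,A'')+2\Delta\le D(A)+3\Delta .
\]
The tasks omitted from $\mathrm{err}(\hat A)$ have utility at most $M_{2\tau}$, and Hoeffding's inequality bounds $\E\Delta$.
\end{proof}

For one attacked worker this rule runs in polynomial time.
If in addition every team has at least three members, then $M_2=0$, and lying costs the same as silence up to the sampling term.

Some additive term is unavoidable.
Give a single task to all $n$ workers, each of proficiency $p$.
Attacking each worker with probability $1-1/(2p)<1/2$ and reporting the wrong label makes the reports uniform.
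With $\tau=\lfloor(n-1)/2\rfloor$ and $n\to\infty$, we get $\OPT_\tau\to1/2$, although $D_\tau\to0$ and $M_{2\tau}=0$.

\subsection{Randomized strategy}

Secret audits remove the term $M_{2\tau}$.
Starting from any assignment, make each worker an \emph{auditor} of each task independently with probability $1/n$.
An auditor labels the task, or reuses its label if it is already on the team.

\begin{prop}\label{prop:audit}
If $\tau\le\alpha n$ with $\alpha<1/2$, this policy admits a rule with loss at most $D_\tau+O(\|u\|\sqrt n/(1-2\alpha))$, where $D_\tau$ refers to the original teams.
\end{prop}
\begin{proof}
A task has an auditor outside $A'\cup A''$ with probability
$\pi=1-(1-1/n)^{n-|A'\cup A''|}\ge(1-2\alpha)/2$.
Redefine $\mathrm{est}(A',A'')$ by summing over the tasks that have one, letting $i(t)$ be the first such auditor, and dividing by $\pi$.
Condition on the audits given to $A$, which fixes the attack.
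If $A'$ or $A''$ equals $A$, the auditors used are honest and are selected independently of the reports.
The previous proof then applies with $\mathrm{err}$ summed over all tasks, and there are at most $3\cdot2^n$ sums.
\end{proof}

\section{Unknown proficiencies}

We now give an efficient rule for a deterministic assignment that uses neither $\tau$ nor the proficiencies.
It passes through the tasks once.
Before each task it forecasts which pairs of team members are both honest, and with which biases.
The forecast splits the team into groups, and each group takes its own vote.
A final stage decides which group to believe on each task.

Fix an integer $\Lambda\ge r$, and put $L=\Lambda^3$ and $\beta=5/(\gamma^3L)$.
A \emph{claim} is a pair $(i,d)$, where $i$ is a worker and $d\in[\gamma,1-\gamma]$ has the form $\gamma+j/L$ for an integer $j$.
There are $N\le nL$ claims.
The claim $(i,d)$ is \emph{true} if $i\notin A$ and $d$ is $\mu_i$ rounded down to this grid.
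Let $\sigma\in\{0,1\}^N$ indicate the true claims, and let $X^*=\sigma\sigma^{\top}$.
The rule never observes $X^*$.

\subsection{Forecasts}\label{sec:forecast}

Before task $t$, a forecaster announces a symmetric matrix $X^t\in[-1,1]^{N\times N}$.
It then receives an affine function $f_t$ of the matrix entries with $f_t(X^t)=0$.
The \emph{size} of an affine function is the sum of the absolute values of its linear coefficients.
The following guarantee is essentially Christiano's~\cite{C14}.

\begin{prop}\label{prop:forecast}
Given $u$ and a bound $\Gamma$ on the sizes, a polynomial-time forecaster guarantees
$\sum_tu_tf_t(\sigma\sigma^\top)\le5\Gamma\sqrt N\,\|u\|$
for every $\sigma\in\{0,1\}^N$ and every such sequence of functions.
\end{prop}
\begin{proof}
Let $\mathcal K$ be the set of positive semidefinite matrices with diagonal entries at most $1$.
On $\mathcal K$, the function $\ln\det(I+X)$ takes values in $[0,N]$.
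With $Y=I+X$, its second derivative in a direction $\Delta$ is $-\|Y^{-1/2}\Delta Y^{-1/2}\|_F^2$.
This is at most $-\frac14\max_{a,b}\Delta_{ab}^2$, because
$|\Delta_{ab}|\le\sqrt{Y_{aa}Y_{bb}}\,\|Y^{-1/2}\Delta Y^{-1/2}\|_F$.

Let $\bar X^t$ maximize $\eta\sum_{s<t}u_sf_s(X)+\ln\det(I+X)$ over $\mathcal K$.
Induction on the number of tasks gives
$\sum_tu_t\big(f_t(\sigma\sigma^\top)-f_t(\bar X^{t+1})\big)\le N/\eta$.
Let $x$ be the largest absolute entry of $\bar X^{t+1}-\bar X^t$.
Adding the strong concavity inequalities at these two maximizers gives $x^2/4\le\eta u_t\Gamma x$, so $x\le4\eta u_t\Gamma$.
Hence
\[
\sum_tu_t\big(f_t(\sigma\sigma^\top)-f_t(\bar X^t)\big)\le N/\eta+4\eta\Gamma^2\|u\|^2=4\Gamma\sqrt N\,\|u\|
\]
for $\eta=\sqrt N/(2\Gamma\|u\|)$.
By strong concavity, the ellipsoid method finds in polynomial time a matrix $X^t$ within $1/m$ of $\bar X^t$ in every entry.
Announcing it costs a further $\Gamma/m\le\Gamma\|u\|$ at most.
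\end{proof}

\subsection{Corrected labels}

Fix a task $t$.
A \emph{pair} $e$ consists of claims about two different members of $S_t$, and $X_e$ denotes the corresponding matrix entry.
The pair is \emph{true} if both claims are true, and it is a \emph{link} if $X^t_e\ge L^{-3}$.
Let $G_t$ be the graph on $S_t$ in which two workers are adjacent if some link joins claims about them.
A worker is \emph{inner} if it has at least two neighbors.

The task is \emph{inconsistent} if there are two links
\begin{equation}\label{eq:inconsistent}
\{(i,d),(j,c)\}\quad\text{and}\quad\{(i,d'),(k,c')\}\qquad\text{with } j\ne k\text{ and } d-d'>\beta .
\end{equation}
On a consistent task, any two biases that links claim for an inner worker $i$ differ by at most $2\beta$.
Indeed, if both links lead to the same neighbor, we can compare each with a link to another neighbor.
Choose one of these biases and call it $d_i$.

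On a consistent task, the inner workers of a component of $G_t$, if there are any, form its \emph{panel}.
A panel is connected, since the interior vertices of a path are inner.
Every member of the component receives the same \emph{corrected label}: the weighted majority of the panel, computed with the biases $d_i$.
In components without a panel, and on inconsistent tasks, the corrected label is $+1$.

\subsection{Checking the forecasts}

We will construct $f_t$ so that $f_t(X^*)$ is large on average whenever the forecast separates honest workers or gives them a poor corrected label.
Proposition~\ref{prop:forecast} then limits how often this can happen.
Until the end of Proposition~\ref{prop:step}, we condition on everything before task $t$.
This fixes the links and panels and leaves the law of the reports $y$ on task $t$ unchanged.

A \emph{check} for a link $e$ is a function $\psi(y)$ such that $\E\psi\le0$ if $e$ is true.
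The \emph{bet} on this check is the affine function
\[
X\longmapsto(1-X_e/X^t_e)\,\psi(y).
\]
It vanishes at $X^t$ and has size at most $L^3|\psi(y)|$.
Its expectation at $X^*$ is at least $\E\psi$, whether or not $e$ is true, because $X^*_e\,\E\psi\le0$ in both cases.

Call the task \emph{faulty} if it is inconsistent or some true pair is not a link.

\begin{prop}\label{prop:faulty}
The rule can compute an affine function $f'$ of size $O(L^4)$, with $f'(X^t)=0$, such that
$\E f'(X^*)\ge\mathbb I\{t\text{ is faulty}\}-r^2/L$.
\end{prop}
\begin{proof}
Begin with the sum of $X_e-X^t_e$ over the at most $r^2L^2$ pairs that are not links.
At $X^*$, this is at least the number of true pairs that are not links, minus $r^2/L$.

If the task is inconsistent, take two links as in~\eqref{eq:inconsistent} and put
\begin{align*}
\psi_1&=y_k\Big(y_j-\frac cd\,y_i\Big)-\frac{c'}{d'}\,(y_iy_j-dc),\\
\psi_2&=-y_j\Big(y_k-\frac{c'}{d'}\,y_i\Big)+\frac cd\,(y_iy_k-d'c').
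\end{align*}
The three reports are independent.
If the first link is true, it follows that
\[
|\E\psi_1|\le|\mu_j-c\mu_i/d|+|\mu_i\mu_j-dc|/\gamma\le4/(\gamma L).
\]
The same bound holds for $\psi_2$ if the second link is true.
Subtracting $4/(\gamma L)$ from each function therefore gives checks for the two links.
For every $y$,
\[
\psi_1+\psi_2=cc'\Big(\frac d{d'}-\frac{d'}d\Big)\ge2\gamma^2\beta=\frac{10}{\gamma L},
\]
so the two checks sum to at least $1/L$.
Add $L$ times the bets on them.
This contributes at least $1$ to the expectation at $X^*$, and $O(L^4)$ to the size.
\end{proof}

For a panel $P$, let $\mathrm{err}_P$ be the actual probability that its vote is wrong.
Let $b_P$ be the error it would have if all its members were honest with the biases $d_i$.
For $i\in P$, put
\[
\chi_i=\sum_{d:\,|d-d_i|\le2\beta}\sigma_{(i,d)}\in\{0,1\},\qquad
x_P=\sum_{i\in P}\chi_i,\qquad
q_P=\frac{x_P\,(1+|P|-x_P)}{|P|}.
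\]
Thus $x_P$ counts the honest members whose presumed biases are nearly right.
We would like to count the panel's error once whenever $x_P\ge1$, but the forecaster handles only quadratic functions of $\sigma$.
The weight $q_P$ is a quadratic substitute.
It is zero when $x_P=0$, and otherwise
\begin{equation}\label{eq:q}
1\le q_P\le\min\{x_P,\ 1+|P|-x_P\}.
\end{equation}
The first inequality is equivalent to $(x_P-1)(|P|-x_P)\ge0$.

\begin{prop}\label{prop:panel}
On a consistent task, the rule can sample in polynomial time an affine function $f''$ of size $O(r^3L^3)$, with $f''(X^t)=0$, such that
\[
\E f''(X^*)\ge\sum_Pq_P\,(\mathrm{err}_P-b_P)-O(r^3/L).
\]
\end{prop}
\begin{proof}
Fix a panel $P$, number its members $1,\dots,h$, and let $\varphi_0(\theta,y)$ be the probability that its vote differs from $\theta$.
Put $\varphi_j=R_j\varphi_{j-1}$, so that $\varphi_h$ is the constant $b_P$.
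Since $R_jR_j=R_j$, we have $V_j\varphi_{j-1}=V_j\varphi_j$.
For each $i\in P$ this gives the telescoping identity
\[
g_i:=V_i\varphi_0-b_P=(V_i-V_1)\varphi_0+\sum_{j=1}^{h-1}(V_j-V_{j+1})\varphi_j .
\]
Split each difference along a path in the panel.
This writes $g_i$ as a sum of at most $r^2$ terms $(V_j-V_k)\varphi$, where $j$ and $k$ are adjacent and $\varphi$ takes values in $[0,1]$.
Attach to each term a link joining $j$ and $k$.
If that link is true, both workers are honest and their presumed biases are within $2\beta+1/L\le3\beta$ of the truth.
By Proposition~\ref{prop:view}, the term then has mean at most $6\beta/\gamma$ in absolute value.

The quadratic form $\big((1+h)\chi_i^2-\chi_ix_P\big)/h$ in $\sigma$ can be written as $q_i(X^*)$ for a known linear function $q_i$.
Each $\chi_k$ involves $O(1)$ claims, so $q_i$ has size $O(1)$ and $|q_i(X^t)|=O(1)$.
Also $0\le q_i(X^*)\le\chi_i$ and $\sum_{i\in P}q_i(X^*)=q_P$.

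Multiply each term of $g_i$ by $q_i(X^t)$ and subtract $6\beta|q_i(X^t)|/\gamma$.
The result is a check for the attached link.
Add the bets on these checks to the function $\big(q_i(X)-q_i(X^t)\big)g_i(y)$.
At $X^*$, the sum has expectation at least
\[
\big(q_i(X^*)-q_i(X^t)\big)\E g_i+q_i(X^t)\,\E g_i-O(r^2/L)=q_i(X^*)\,\E g_i-O(r^2/L).
\]
If $q_i(X^*)>0$, then $\chi_i=1$, and Proposition~\ref{prop:view} gives $\E g_i\ge\mathrm{err}_P-b_P-3\beta/\gamma$.
Summing over the at most $r$ members of all panels gives the required expectation and size.

It remains to avoid computing voting errors exactly.
The function is linear, with known coefficients and apart from known terms, in the numbers $b_P$ and $R_k\varphi_j(\theta,y)$.
Each number is the probability that a vote differs from $\theta$ after some reports are resampled.
Replace it by the outcome of one simulation.
The resulting function has the same expectation, obeys the same size bound, and still vanishes at $X^t$.
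\end{proof}

Set $f''=0$ on inconsistent tasks, and give the forecaster
\begin{equation}\label{eq:f}
f_t=(\Lambda+r+2)\,f'+f''.
\end{equation}
Since $r\le\Lambda$ and $L=\Lambda^3$, its size is at most $\Gamma=O(\Lambda^{13})$.
Let $H_t=S_t\setminus A$, and let $\epsilon_t$ be the probability that some member of $H_t$ has a wrong corrected label.

\begin{prop}\label{prop:step}
$\E f_t(X^*)\ge(\Lambda+1)\,\mathbb I\{t\text{ is faulty}\}+\epsilon_t-C\,b(H_t)-O(r/\Lambda)$.
\end{prop}
\begin{proof}
The error terms from Propositions~\ref{prop:faulty} and~\ref{prop:panel} total $O(\Lambda r^2/L+r^3/L)=O(r/\Lambda)$, and we omit them below.
By~\eqref{eq:q}, we always have $\sum_Pq_Pb_P\le|H_t|\le r$.

If the task is faulty, then $\E f_t(X^*)\ge\Lambda+2$, which suffices because $\epsilon_t\le1$.
If it is not faulty and $|H_t|\le2$, then $\E f_t(X^*)\ge-2$.
This suffices because Proposition~\ref{prop:b}(a) bounds $b(H_t)$ below by a positive constant.

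Suppose finally that the task is not faulty and $|H_t|\ge3$.
All true pairs are links, so $H_t$ is a clique of inner workers and lies in one panel $P$.
The true claim about each honest member occurs in a link, so it is within $2\beta$ of that member's presumed bias.
Hence $x_P=|H_t|$, all other panels have weight zero, and $\epsilon_t=\mathrm{err}_P$.
By~\eqref{eq:q},
\[
q_P(\mathrm{err}_P-b_P)\ge\epsilon_t-(1+|P\setminus H_t|)\,b_P\ge\epsilon_t-C\big(b(H_t)+3\beta r\big).
\]
The last step applies Proposition~\ref{prop:b}(b) to the presumed biases, and then Proposition~\ref{prop:b}(c) to $H_t$.
\end{proof}

\subsection{Resolving disagreement}

The defender must still choose a component on each task.
It keeps a set $U$ of dismissed workers, initially empty.
A task is \emph{disputed} if two members of $S_t\setminus U$ are not adjacent in $G_t$.
In each round, the defender draws a disputed task with probability proportional to its utility and dismisses two such members.
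A task is \emph{settled} as soon as it is not disputed.
Its remaining members then share one corrected label, which becomes the final label; if no member remains, the label is $+1$.

\begin{prop}\label{prop:dismiss}
Fix the graphs $G_t$, let $a=|A|$, and let $F$ be the set of tasks on which two honest members are not adjacent.
The expected utility of the tasks settled with no honest member remaining is at most
$M_{2a}+r/\Lambda+(\Lambda+1)\,u(F)$.
\end{prop}
\begin{proof}
Call a round \emph{wasted} if its task lies in $F$.
Every other round dismisses an attacked worker and at most one honest worker, so there are at most $a$ of those rounds.
Let $k=\lfloor a/\Lambda\rfloor$.
Consider the moment just before the $(k+1)$st wasted round, or the end of the process if there is no such round.
At that moment $|U\cup A|\le2a+2k$.
The tasks already settled with no honest member remaining lie within $U\cup A$, so their utility is at most $M_{2a+2k}$.

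Let $Q$ be the utility still disputed at that moment.
Let $Q_j$ be the utility disputed before round $j$, and let $\omega_j$ indicate that round $j$ occurs and is wasted.
If there are $k+1$ wasted rounds, the first $k+1$ occur among the first $a+k+1$ rounds, and each has $Q_j\ge Q$.
Otherwise $Q=0$.
In both cases
\[
(k+1)\,Q\le\sum_{j\le a+k+1}Q_j\,\omega_j .
\]
Given the earlier rounds, round $j$ is wasted with probability at most $u(F)/Q_j$.
Thus $\E Q\le\frac{a+k+1}{k+1}\,u(F)\le(\Lambda+1)\,u(F)$.

Finally, $M_{2a+2k}\le M_{2a}+r/\Lambda$.
This is trivial for $k=0$.
Otherwise, shrink a maximizing set to at most $2a$ workers by deleting members uniformly at random.
Each is deleted with probability at most $k/(a+k)\le1/\Lambda$, so each team inside the set loses a member with probability at most $r/\Lambda$.
\end{proof}

Algorithm~\ref{alg:main} puts these steps together.

\begin{algorithm}[hbt]
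\caption{Aggregation under an integrity attack}\label{alg:main}
\textbf{input:} The teams $S_t$, utilities $u$, reports $y$, and constant $\gamma$\\
\textbf{return:} A final label for every task
\begin{algorithmic}[1]
\State $\Lambda\gets\lceil(n\|u\|^2)^{-1/31}\rceil$
\If{$n\|u\|^2>1$ or $\Lambda<r$} \Return arbitrary labels \EndIf
\For{$t=1,\dots,m$}
  \State obtain $X^t$, and form $G_t$ and the corrected labels
  \State give the function $f_t$ of~\eqref{eq:f} to the forecaster
\EndFor
\State $U\gets\emptyset$, and settle every task that is not disputed
\While{some task is disputed}
  \State draw a disputed task $t$ with probability proportional to $u_t$
  \State add to $U$ two members of $S_t\setminus U$ that are not adjacent in $G_t$
  \State settle every task that has ceased to be disputed
\EndWhile
\State \Return the final labels
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
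Suppose that the biases lie in $[\gamma,1-\gamma]$ and the attacker does not see the honest reports.
Algorithm~\ref{alg:main} runs in polynomial time.
For every assignment with teams of size at most $r$, and every attack on any set $A$, its loss is at most
\[
C\,D(A)+M_{2|A|}+C\,r\,(n\|u\|^2)^{1/31}.
\]
Consequently, for all $\tau$ simultaneously, its worst-case loss against $\tau$ attacked workers is at most
$(C+2)\,\OPT_\tau+C\,r\,(n\|u\|^2)^{1/31}$.
\end{theorem}
\begin{proof}
Put $x=(n\|u\|^2)^{1/31}$.
If the algorithm returns arbitrary labels, then $rx>1$ and the bound is trivial.
Otherwise $1/x\le\Lambda\le2/x\le2m^{1/31}$, so there are polynomially many claims and every step takes polynomial time.

Let $F'$ be the set of tasks on which some honest member has a wrong corrected label.
Every task in the set $F$ of Proposition~\ref{prop:dismiss} is faulty.
Multiply Proposition~\ref{prop:step} by $u_t$, sum over $t$, take expectations, and apply Proposition~\ref{prop:forecast}.
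This gives
\[
\E\big[(\Lambda+1)\,u(F)+u(F')\big]\le C\,D(A)+O\big(r/\Lambda+\Lambda^{13}\sqrt{n\Lambda^3}\,\|u\|\big).
\]
Since $\sqrt n\,\|u\|=x^{31/2}$, the last term is $O(rx)$.
A final label can be wrong only if the task lies in $F'$ or is settled with no honest member remaining.
Proposition~\ref{prop:dismiss} now gives the first bound, and the lower bound in Proposition~\ref{prop:known} gives the second.
\end{proof}

By Proposition~\ref{prop:b}(a), $D_\tau\ge e^{-O(r)}$.
For homogeneous tasks with $m\ge C_0^{\,r}n$, where $C_0$ depends only on $\gamma$, the additive term can therefore be absorbed and the loss is $O(\OPT_\tau)$.
The algorithm achieves this without evaluating $M_{2\tau}$, which is a densest subhypergraph problem.

\section{Optimal allocation}

We next let the defender choose the assignment.
Fix $J$ classes of workers, where class $j$ has $\nu_jn$ members, $\nu_j>0$, and all of them have the same known proficiency.
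Write $\rho_j$ for their value of $\rho_w$.
Let $\tau=\lfloor\alpha n\rfloor$ with $0<\alpha<1/2$.
The two sources of loss correspond to the sets
\begin{align*}
\mathcal Z_1&=\Big\{\big(a_j+(1-a_j)\rho_j\big)_j:\ a\in[0,1]^J,\ \textstyle\sum_j\nu_ja_j\le\alpha\Big\},\\
\mathcal Z_2&=\Big\{z\in(0,1]^J:\ \textstyle\sum_j\nu_jz_j\le2\alpha\Big\}.
\end{align*}
With $\lambda$ ranging over distributions on the classes, define
\[
I(\mathcal Z)=\max_\lambda\inf_{z\in\mathcal Z}\sum_j\lambda_j\ln\frac1{z_j},\qquad
I_{\rm rand}=I(\mathcal Z_1),\qquad I_{\rm det}=I(\mathcal Z_1\cup\mathcal Z_2).
\]
Both numbers are finite.
Both are positive, by Jensen's inequality with $\lambda=\nu$.
To account for heterogeneous utilities, put
\[
\Psi(x)=\min\Big\{\sum_tu_te^{-x_t}:\ x_t\ge0,\ \sum_tx_t\le x\Big\}.
\]
For homogeneous tasks, $\Psi(x)=e^{-x/m}$.

\begin{theorem}\label{thm:alloc}
Fix the classes, $\alpha\in(0,1/2)$, and $\varepsilon\in(0,1)$.
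Let the budget be $B=\ell m$ for a sufficiently large fixed $\ell$.
As $n\to\infty$ and $n\|u\|^2\to0$, the smallest worst-case loss over all allocations and rules lies between
\[
\Psi\big((1+\varepsilon)IB\big)-o(1)\qquad\text{and}\qquad\Psi\big((1-\varepsilon)IB\big)+o(1),
\]
where $I=I_{\rm det}$ for deterministic strategies and $I=I_{\rm rand}$ for randomized ones.
\end{theorem}
\begin{proof}
For the upper bound, take $\lambda$ attaining $I$ and $(x_t)$ attaining $\Psi^*=\Psi((1-\varepsilon)IB)$.
Cap each $x_t$ at a constant $\bar x$, which raises the objective by at most $e^{-\bar x}$.
Put $r_t=(x_t+\ln(C+1))/I$, with $C$ from Theorem~\ref{thm:main}.
Form the teams independently, drawing $\lceil\lambda_jr_t\rceil$ workers from class $j$ without replacement.
The teams have bounded size, and for large $\ell$ they use a budget of at most $B-2m$.

By Maclaurin's inequality, the expected product of $k$ nonnegative numbers drawn without replacement is at most the $k$th power of their mean.
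So if a fixed set $A$ of at most $\tau$ workers contains a fraction $a_j$ of class $j$, Proposition~\ref{prop:b}(a) gives
\[
\E\,b(S_t\setminus A)\le\prod_j\big(a_j+(1-a_j)\rho_j\big)^{\lambda_jr_t}\le e^{-Ir_t}.
\]
When $I=I_{\rm det}$, the same argument gives $\Pr(S_t\subseteq K)\le e^{-Ir_t}$ for $|K|\le2\tau$, since the class fractions of $K$ lie in the closure of $\mathcal Z_2$.
By Hoeffding's inequality, the largest deviation over all sets $A$ and $K$ has expectation $O(\sqrt n\,\|u\|)=o(1)$.
Thus, with probability $1-o(1)$, $D_\tau$ is at most $(\Psi^*+e^{-\bar x})/(C+1)+o(1)$, and in the deterministic case so is $M_{2\tau}$.
Fix such teams.

In the deterministic case, apply Theorem~\ref{thm:main}.
In the randomized case, apply Proposition~\ref{prop:audit}, and cancel the audits if there are more than $2m$ of them.
By Chebyshev's inequality this has probability at most $1/m=o(1)$.
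Either way the loss is at most $\Psi^*+e^{-\bar x}+o(1)$, and $\bar x$ was arbitrary.

For the lower bound, take any strategy, and let $\lambda_j$ be the share of class $j$ in the expected number of assignments.
For a small $\delta>0$, choose $z$ in the relevant set with $\sum_j\lambda_j\ln(1/z_j)\le I+\delta$.
Write $z_w$ for the coordinate of worker $w$'s class, and put
\[
x_t=\ln2+\kappa\sqrt{|S_t|}+\sum_{w\in S_t}\ln\frac1{(1-\delta)z_w}.
\]
Suppose that $z\in\mathcal Z_1$ arises from the vector $a$.
Put each member of class $j$ in $A$ independently with probability $(1-\delta)a_j$, so that $|A|\le\tau$ with probability $1-o(1)$.
With uniform true labels and constant reports, the loss is at least $\E D(A)-o(1)$.
By Proposition~\ref{prop:b}(a), this is at least $\sum_tu_t\,\E e^{-x_t}-o(1)$.

If instead $z\in\mathcal Z_2$, the strategy is deterministic.
Put each worker $w$ in $K$ independently with probability $(1-\delta)z_w$, so that $|K|\le2\tau$ with probability $1-o(1)$.
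This shows that $M_{2\tau}/2\ge\sum_tu_te^{-x_t}-o(1)$, and Proposition~\ref{prop:known} gives the same bound on the loss.

In both cases,
\[
\sum_t\E x_t\le m\ln2+\kappa\sqrt{mB}+B\big(I+\delta-\ln(1-\delta)\big)\le(1+\varepsilon)IB
\]
when $\delta$ is small and $\ell$ is large.
The result follows from $\E e^{-x_t}\ge e^{-\E x_t}$.
\end{proof}

The minimizer in $\Psi$ has the form $x_t=\max\{0,\ln(u_t/\zeta)\}$ for a threshold $\zeta$.
Team sizes in this allocation therefore grow with the logarithm of a task's utility.

The randomized exponent has a closed form.
Its objective is linear in $\lambda$ and convex in $a$, so the minimax theorem gives $I_{\rm rand}=-\ln(1-v)$ with $v=\min_a\max_j(1-a_j)(1-\rho_j)$.
Equivalently, $v$ is the least number with $\sum_j\nu_j\max\{0,1-v/(1-\rho_j)\}\le\alpha$.
With the classes in decreasing order of proficiency,
\[
v=\max_k\frac{\sum_{j\le k}\nu_j-\alpha}{\sum_{j\le k}\nu_j/(1-\rho_j)}.
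\]
This is the formula of~\cite{HV17} for one worker per task, with $\alpha n$ attacked workers in place of one and $1-\rho_j$ in place of the proficiency.

For a single class,
\[
e^{-I_{\rm rand}}=\alpha+(1-\alpha)\rho,\qquad
e^{-I_{\rm det}}=\max\{\alpha+(1-\alpha)\rho,\ 2\alpha\}.
\]
The two exponents agree exactly when $\alpha\le\rho/(1+\rho)$.
For $p=0.9$, for example, secrecy improves the exponent only when more than $3/8$ of the workers are attacked.

\section{Discussion and Conclusions}

We have studied how to resolve disagreement when attacked workers lie.
For binary tasks, independent honest errors, and proficiencies bounded away from $1/2$ and $1$, the minimax loss of any assignment is $D_\tau+M_{2\tau}$ up to a constant factor and an additive term.
A polynomial-time rule attains this without knowing the proficiencies or $\tau$.
When the additive term is small, an assignment that withstands denial of service needs only one further property to withstand lying: no set of $2\tau$ workers should have sole charge of much of the utility.

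Our upper bounds assume that the attacker cannot read the honest reports, since Proposition~\ref{prop:view} fails otherwise.
We have not optimized the exponent $1/31$, and the bound in Theorem~\ref{thm:main} is informative only at very large workloads.
It remains open whether a polynomial-time rule can match the square-root sampling term of Proposition~\ref{prop:known} or, with known proficiencies, its coefficient $1$ on $D_\tau$.

\end{document}
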